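\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\net}{S^{\mathrm{net}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The Direction of Spillovers:\\
an Area Formula for Granger Causality and Multivariate Rough Volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
An asymmetric cross-covariance between two volatility series is commonly read as evidence that one market transmits volatility to the other. We determine the exact relation between the two notions, measuring a spillover by full-future Granger causality. For two stationary series with finite spillovers, we prove that the net spillover is a weighted signed area enclosed by the coherency curve of their innovations. No model and no matrix spectral factorization are needed.

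The formula extends to long-memory series, where both spillovers may be infinite while their difference converges. It is the directional counterpart of the Gelfand--Yaglom--Geweke formula for total interdependence. We prove that, up to linear combinations, these two are the only lag-weighted causality measures that are additive over frequency bands.

We then compute in closed form the spillovers between any two groups of markets in the continuously observed multivariate fractional Ornstein--Uhlenbeck model. Between two single markets they are equal in the two directions, however asymmetric the cross-covariance is. In the sampled model, asymmetry is neither necessary nor sufficient for a net spillover.
\end{abstract}

\section{Introduction}

We consider two jointly stationary time series and ask which of them transmits more information to the other. The question comes from the multivariate rough volatility model of \citet{DGPa}, in which log-volatilities follow the multivariate fractional Ornstein--Uhlenbeck (mfOU) process of \citet{DGPb}. This extends the univariate models of \citet{CR} and \citet{GJR}. Dugo, Giorgio and Pigato find asymmetric cross-covariances between several markets, fit them with an antisymmetric parameter $\eta$, and interpret the asymmetry as a source of spillovers. They compute the indices of \citet{DY} in the causal submodel, where $\eta$ is fixed by the other parameters. How asymmetry and direction are related, in the full model or outside it, remains undetermined.

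The problem is an old one. \citet{GH} read leads from the phase of the cross-spectrum, \citet{Hause} objected that a phase is not a delay, and \citet{Granger} defined causality through prediction. \citet{Geweke} showed that the two directional causality measures and the instantaneous one add up to the mean of $-\log(1-\text{squared coherence})$, as in the information formula of \citet{GY}. This identity ignores the phase and says nothing about direction. The directional measures themselves, including Geweke's spectral ones, require a factorization of the spectral matrix. \citet{Nolte} proposed a weighted mean of the phase slope as an alternative to Granger causality, and \citet{Winkler} studied how Granger causality responds to time reversal under one-way dependence. \citet{Bhandari} gives a time-reversible example with nonzero net one-lag transfer entropy. The measure we use is the full-future Granger causality of \citet{BS}. They conjecture that it converges as the horizon grows and report that they found no closed formula.

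\smallskip\noindent
\textbf{Contribution}: Let $c(\lambda)$ be the complex coherency between the innovations of the two series, each series being whitened on its own. We prove that the total spillovers satisfy
\begin{equation}\label{eq:intro}
S_{1\to2}(\infty)-S_{2\to1}(\infty)
=\frac1{4\pi}\int_0^{2\pi}\log\frac1{1-|c(\lambda)|^2}\;d\arg c(\lambda).
\end{equation}
With a suitable meaning for the integral, this holds whenever the two spillovers are finite, and it has a version for long memory, where they need not be (Theorem~\ref{th:area}). When the coherence stays away from one, we also give a necessary and sufficient condition for finiteness. We then prove that there is no third identity of this kind (Theorem~\ref{th:unique}). To our knowledge, \eqref{eq:intro} is the first general identity that expresses the net direction of Granger causality through the cross-spectral phase.

For the continuously observed mfOU process we obtain all spillovers between groups of markets, for all nondegenerate correlation and asymmetry parameters (Theorem~\ref{th:cont}). Pairwise spillovers are exactly reciprocal, and they all vanish precisely in the causal submodel. For the sampled process we show that $\eta$ alone never creates a net spillover, whereas a difference in roughness creates one even when the cross-covariance is symmetric (Proposition~\ref{pr:sampled}).

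The closest work on the rough model is \citet{BYZ}, who show that unequal Hurst exponents produce forecast gains for the time-reversible multivariate fractional Brownian motion. The idea behind \eqref{eq:intro} is that the net spillover measures the failure of one Toeplitz operator to commute with its adjoint. Once this is seen, the trace is evaluated by the method of \citet{HH} and \citet{CP}; we include the computation. The proof of Theorem~\ref{th:unique} uses an expansion in closed walks in the manner of \citet{Kac}. The proof of Theorem~\ref{th:cont} uses logarithmic time, as \citet{NP} do for fractional Brownian motion, and the classical diagonalization of the truncated Hilbert transform \citep{KP}.

\smallskip\noindent
\textbf{Outline:} Section~\ref{sec:model} recalls the model and defines the spillover measures. Section~\ref{sec:net} contains the general results. Section~\ref{sec:spill} treats the rough volatility model. Section~\ref{sec:concl} concludes. The proofs are in the Appendix.

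\section{The Model}\label{sec:model}

\subsection{Log-volatilities}

The centered stationary mfOU process has components
\[
Y^i_t=\nu_i\int_{-\infty}^t e^{-\alpha_i(t-s)}\,dW^{H_i}_s,\qquad i=1,\dots,N,
\]
where $\alpha_i,\nu_i>0$. The driving noise is a multivariate fractional Brownian motion (mfBm) with Hurst exponents $H_i\in(0,1)$, correlations $\rho_{i,j}$ and asymmetry parameters $\eta_{i,j}=-\eta_{j,i}$. We write $H_{i,j}=H_i+H_j$ and assume, like \citet{DGPa}, that $H_{i,j}\ne1$ for $i\neq j$. By \citet[Propositions 5 and 9]{ACLP}, the parameters are admissible when the Hermitian matrix
\[
Q_{i,j}=\Gamma(H_{i,j}+1)\Big(\rho_{i,j}\sin\frac{\pi H_{i,j}}2-\ii\,\eta_{i,j}\cos\frac{\pi H_{i,j}}2\Big)
\]
is positive semidefinite, and the noise $dW^H$ has spectral density $Q_{i,j}x^{1-H_{i,j}}$ for $x>0$. We assume that $Q$ is positive definite. Thus $\Cov(Y^i_{t+k},Y^j_t)=\frac1{2\pi}\int e^{-\ii kx}F_{i,j}(x)\,dx$, where
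\begin{equation}\label{eq:F}
F_{i,j}(x)=\frac{\nu_i\nu_j\,Q_{i,j}\,x^{1-H_{i,j}}}{(\alpha_i-\ii x)(\alpha_j+\ii x)},
\qquad F_{i,j}(-x)=\overline{F_{i,j}(x)},\qquad x>0.
\end{equation}
Our results involve the positive definite matrix with unit diagonal
\begin{equation}\label{eq:G}
G_{i,j}=e^{-\ii\pi(H_i-H_j)/2}\,\frac{Q_{i,j}}{\sqrt{Q_{i,i}Q_{j,j}}}.
\end{equation}
The entry $G_{i,j}$ is real if and only if
\begin{equation}\label{eq:causal}
\eta_{i,j}=-\rho_{i,j}\tan\frac{\pi(H_i+H_j)}2\,\tan\frac{\pi(H_i-H_j)}2 .
\end{equation}
The causal submodel is the one in which \eqref{eq:causal} holds for all pairs \citep[Section 3.3]{ACLP}.

\subsection{Spillover measurement}

Let $(X^1_t,X^2_t)_{t\in\mathbb Z}$ be any pair of real, centered, jointly weakly stationary series, each nonzero and purely nondeterministic. Forecasts are linear, so all our quantities depend on covariances only. We may therefore take the pair to be Gaussian and use the mutual information $\MI$, as in \citet{BBS}. The \emph{spillover} from $X^1$ to $X^2$ at horizon $h$ is
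\[
S_{1\to2}(h)=\frac12\log\frac{\det\Var(X^2_1,\dots,X^2_h\mid X^2_{\le0})}
{\det\Var(X^2_1,\dots,X^2_h\mid X^1_{\le0},X^2_{\le0})}
=\MI\big(X^1_{\le0};X^2_1,\dots,X^2_h\mid X^2_{\le0}\big).
\]
It increases with $h$ to the \emph{total spillover} $S_{1\to2}(\infty)\in[0,\infty]$. Geweke's measure is $2S_{1\to2}(1)$, and the full-future Granger causality is $2S_{1\to2}(\infty)$. The \emph{net spillover} is
\[
\net(h)=S_{1\to2}(h)-S_{2\to1}(h).
\]
These quantities differ from the variance shares of \citet{DY}: they count only the improvement of forecasts, and so vanish for correlated white noises.

Let $X^i_t=\sum_{k\ge0}a_{i,k}\varepsilon^i_{t-k}$ be the univariate Wold decompositions, with $\Var\varepsilon^i_t=1$ and $a_{i,0}>0$. Following \citet{Haugh}, consider the cross-correlations of the innovations and their Fourier series,
\[
c_k=\E[\varepsilon^2_{t+k}\varepsilon^1_t],\qquad c(\lambda)=\sum_{k\in\mathbb Z}c_ke^{\ii k\lambda}.
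\]
Let $f_{i,j}$ be the spectral densities, with Fourier coefficients $\Cov(X^i_{t+k},X^j_t)$, and let $a_i(\lambda)=\sum_ka_{i,k}e^{\ii k\lambda}$. Then $c=f_{2,1}/(a_2\overline{a_1})$. In particular $|c|\le1$ is the usual coherence of the two series. We put
\[
L(\lambda)=-\log\big(1-|c(\lambda)|^2\big),\qquad \kappa=\|c\|_\infty .
\]
For any function $g$ on the circle, $g_k$ denotes its $k$-th Fourier coefficient, and $g\in\mathsf H^{1/2}$ means $\sum_k|k||g_k|^2<\infty$.

\section{Net spillovers and the cross-spectrum}\label{sec:net}

\subsection{The area formula}

For $c\in\mathsf H^{1/2}$ with $\kappa<1$, define
\[
\mathcal A(c)=\frac12\sum_{k\in\mathbb Z}k\,c_k\,d_k,
\qquad d=\frac{L\,c}{|c|^2}=\sum_{r\ge1}\frac{|c|^{2r-2}c}{r}.
\]
The series converges absolutely. If $c$ is absolutely continuous, it equals
\begin{equation}\label{eq:area}
\frac1{4\pi}\int_0^{2\pi}L\;d\arg c
:=\frac1{4\pi}\int_0^{2\pi}L(\lambda)\,\im\frac{c'(\lambda)}{c(\lambda)}\,d\lambda ,
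\end{equation}
where the integrand is zero at the zeros of $c$ (see Appendix~\ref{app:area}). By Green's theorem, \eqref{eq:area} is the signed area enclosed by the curve $\lambda\mapsto c(\lambda)$ in the unit disk, for the area element $dx\,dy/(2\pi(1-x^2-y^2))$.

We also use the Besov class $B^1_{1,1}$ of integrable functions $u$ on the circle such that
\[
\int_0^\pi t^{-2}\,\|u(\cdot+t)-2u+u(\cdot-t)\|_{L^1}\,dt<\infty .
\]
Its elements are absolutely continuous.

\begin{theorem}\label{th:area}
Let $X^1,X^2$ be jointly weakly stationary series, each purely nondeterministic.
\begin{enumerate}[label=\Roman*.]
\item Suppose $\kappa<1$. Then, for $1\le h\le\infty$,
\begin{equation}\label{eq:bounds}
\frac12\sum_{k\ge1}\min(k,h)\,c_k^2\le S_{1\to2}(h)\le\frac1{2(1-\kappa^2)}\sum_{k\ge1}\min(k,h)\,c_k^2 .
\end{equation}
Both total spillovers are finite if and only if $c\in\mathsf H^{1/2}$. In that case
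\[
\net(\infty)=\mathcal A(c),\qquad
|\net(h)-\mathcal A(c)|\le\frac1{2(1-\kappa^2)}\sum_{|k|>h}(|k|-h)\,c_k^2 .
\]
\item Suppose only that both total spillovers are finite. Then $c\in\mathsf H^{1/2}$ and
\[
\net(\infty)=\lim_{t\uparrow1}\mathcal A(tc).
\]
This limit equals \eqref{eq:area} if $c$ is absolutely continuous and $L$, $Lc'$ are integrable.
\item Write $c=u+\ii v$ with $u,v$ real. Suppose $\kappa<1$ and $u\in B^1_{1,1}$, with no condition on $v$. Then, whether or not the total spillovers are finite,
\begin{equation}\label{eq:long}
\lim_{h\to\infty}\net(h)=-\frac1{2\pi}\int_0^{2\pi}
\artanh\Big(\frac{v}{\sqrt{1-u^2}}\Big)\frac{u'}{\sqrt{1-u^2}}\;d\lambda .
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:area}. Part II allows the coherence to reach one, as it does under cointegration. Part III is designed for long memory, where the phase typically jumps at frequency zero. Since $u$ is even, such a jump affects $v$ only. For a curve that is otherwise smooth, \eqref{eq:long} is the area obtained by closing it with a straight chord. If $X^2$ does not Granger-cause $X^1$, then $S_{2\to1}=0$ and the theorem gives $S_{1\to2}(\infty)$ itself.

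The formula can be written in terms of the observed spectra. Let $W^{1,p}$ be the space of absolutely continuous functions on the circle with derivative in $L^p$.

\begin{prop}\label{pr:split}
Suppose that the matrix $(f_{i,j}(\lambda))$ is positive definite for every $\lambda$ and that its entries are in $W^{1,p}$ for some $p>1$. Put $g=\log(f_{1,1}/f_{2,2})$. Then both total spillovers are finite, and
\begin{equation}\label{eq:split}
\net(\infty)=\frac1{4\pi}\int_0^{2\pi}L\;d\arg f_{2,1}
+\frac1{16\pi^2}\int_0^{2\pi}\!\!\int_0^{2\pi}
\frac{\big(L(\lambda)-L(\mu)\big)\big(g(\lambda)-g(\mu)\big)}{|e^{\ii\lambda}-e^{\ii\mu}|^2}\,d\lambda\,d\mu .
\end{equation}
The second term equals $\frac12\sum_{k\ge1}kL_kg_k$.
\end{prop}

A net spillover thus has two sources. The first term measures \emph{timing}. It vanishes when the cross-covariance is symmetric, and at low coherence its leading order is a multiple of the phase slope index of \citet{Nolte}. The second term measures \emph{spectral shape} and does not involve the phase. It is nonnegative if the coherence is higher wherever $X^1$ has more power relative to $X^2$. Time reversal changes the sign of the first term and preserves the second. Hence the full-future version of the contrast studied by \citet{Winkler} isolates the timing term exactly.

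\begin{remark}
Delaying $X^2$ by $n$ periods multiplies $c$ by $e^{\ii n\lambda}$. This adds $nM$ to \eqref{eq:area}, where $M=\frac1{4\pi}\int_0^{2\pi}L$ is the mutual information rate. The ratio $\net(\infty)/M$ is therefore a lead time, measured in periods. It is the mean group delay between the innovations, each frequency being weighted by the information it carries.
\end{remark}

\subsection{Uniqueness}

One may ask whether similar formulas hold at a finite horizon, or for each direction separately. Let
\[
m_k=\MI\big(X^1_0;X^2_k\mid X^1_{<0},X^2_{<k}\big),\qquad k\in\mathbb Z,
\]
be the information shared at lag $k$. We show in Appendix~\ref{app:unique} that, for $\kappa<1$,
\begin{equation}\label{eq:lags}
S_{1\to2}(h)=\sum_{k\ge1}\min(k,h)\,m_k,\qquad S_{2\to1}(h)=\sum_{k\ge1}\min(k,h)\,m_{-k}.
\end{equation}
Geweke's instantaneous measure is $2m_0$. All these measures are thus of the form $\mathcal W(c)=\sum_kw_km_k$, with real weights $w_k$ of at most polynomial growth.

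Let $\mathcal C$ be the set of $C^\infty$ functions on the circle with real Fourier coefficients and $\sum_k|c_k|<1$. Each of them is the coherency of a pair of white noises. We call $\mathcal W$ \emph{additive over frequency bands} if $\mathcal W(c+b)=\mathcal W(c)+\mathcal W(b)$ whenever $c,b,c+b\in\mathcal C$ and $c,b$ have disjoint supports. Any measure given by the integral of a function of $\lambda$, $c(\lambda)$ and its derivatives has this property.

\begin{theorem}\label{th:unique}
The measure $\mathcal W$ is additive over frequency bands if and only if $w_k=\beta_0+\beta_1k$ for two constants $\beta_0,\beta_1$. In that case, on $\mathcal C$,
\[
\mathcal W(c)=\frac{\beta_0}{4\pi}\int_0^{2\pi}L\,d\lambda+\frac{\beta_1}{4\pi}\int_0^{2\pi}L\;d\arg c .
\]
\end{theorem}

The proof is in Appendix~\ref{app:unique}. In particular, no such formula exists for $S_{1\to2}(h)$ at any horizon, or for $\net(h)$ at a finite horizon.

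\section{Spillover analysis in the rough model}\label{sec:spill}

\subsection{Continuous observations}

Let $I,J\subset\{1,\dots,N\}$ be disjoint nonempty groups of markets. For $0<\delta<h$ we set
\[
S_{I\to J}(\delta,h)=\MI\big(Y^I_{\le0};\,Y^J_{(\delta,h]}\mid Y^J_{\le\delta}\big).
\]
This is the spillover accumulated between the horizons $\delta$ and $h$. The lower cutoff is needed because, as we shall see, all time scales contribute equally. For a positive definite Hermitian matrix $A$, let $\overline A$ be its entrywise conjugate and let $\mu_1,\mu_2,\dots$ be the eigenvalues of $A\overline A^{\,-1}$, which are positive. Put
\[
D(A)=\sum_l(\log\mu_l)^2 .
\]
This is the squared affine-invariant Riemannian distance between $A$ and $\overline A$. We write $G_J$ for the principal submatrix of \eqref{eq:G} on $J$, and $G_{I|J}=G_I-G_{I,J}G_J^{-1}G_{J,I}$ for the Schur complement.

\begin{theorem}\label{th:cont}
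For the mfOU process, $S_{I\to J}(\delta,h)=\tau_{I\to J}\log(h/\delta)$, where
\[
\tau_{I\to J}=\frac{D(G_{I\cup J})-D(G_J)-D(G_{I|J})}{16\pi^2}.
\]
For two single markets,
\begin{equation}\label{eq:pair}
\tau_{i\to j}=\tau_{j\to i}=\frac1{2\pi^2}\artanh^2\!\Bigg(\frac{\im G_{i,j}}{\sqrt{1-(\re G_{i,j})^2}}\Bigg),
\end{equation}
and this vanishes if and only if \eqref{eq:causal} holds.
\end{theorem}

The proof is in Appendix~\ref{app:cont}. The rates do not depend on $\alpha$ or $\nu$. Table~\ref{tab} lists the resulting analogues of the usual spillover indices.

\begin{table}[ht]
\centering
\caption{Spillover rates in the mfOU model. The symbol $-i$ denotes all markets other than $i$.}
\label{tab}
\smallskip
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Spillover} & \textbf{Definition} & \textbf{Value} $\times\,16\pi^2$\\
\midrule
Transmitted & $\tau_{i\to-i}$ & $D(G)-D(G_{-i})$\\
Received & $\tau_{-i\to i}$ & $D(G)-D(G_{-i|i})$\\
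Net & $\tau_{i\to-i}-\tau_{-i\to i}$ & $D(G_{-i|i})-D(G_{-i})$\\
Net pairwise & $\tau_{i\to j}-\tau_{j\to i}$ & $0$\\
\bottomrule
\end{tabular}
\end{table}

\citet{DGPa} illustrate asymmetry with the pair FTSE--SSEC. Their rounded estimates are $H=(0.18,0.26)$, $\rho_{i,j}=0.31$ and $\eta_{i,j}=-0.11$. These give $G_{i,j}\approx0.30+0.17\,\ii$ and a rate of about $0.0017$ in each direction.

A net flow does appear with three markets. If $G_{1,2}=a$, $G_{1,3}=\ii a$ and $G_{2,3}=0$, with $0<a<1/\sqrt2$, then $G_{-1}$ is real and $G_{-1|1}$ is not. Market 1 is then a net transmitter to the other two taken together, although all net pairwise spillovers are zero.

\begin{remark}
In the causal submodel $G$ is real, so every $\tau_{I\to J}$ is zero. The variance shares of \citet{DGPa} are then $G_{i,j}^2/\sum_kG_{i,k}^2$, and they measure the contemporaneous correlation of the innovations. In the model with $\eta=0$, \eqref{eq:pair} is positive exactly when $\rho_{i,j}\neq0$ and $H_i\ne H_j$, which agrees with the findings of \citet{BYZ}.
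\end{remark}

\subsection{Discrete observations}

Sampling mixes frequencies and can break the reciprocity in \eqref{eq:pair}. The area formula says by how much.

\begin{prop}\label{pr:sampled}
Let $i\ne j$, $H_i,H_j<1/2$, and $X^1_t=Y^i_{t\Delta}$, $X^2_t=Y^j_{t\Delta}$ with $\Delta>0$.
\begin{enumerate}[label=\Roman*.]
\item The net spillover $\net(\infty)$ is given by \eqref{eq:split}, with $f(\lambda)=\Delta^{-1}\sum_{n\in\mathbb Z}F((\lambda+2\pi n)/\Delta)$ restricted to the components $i,j$. It is a real-analytic function of $\Delta$ and of the parameters.
\item If $H_i=H_j$ and $\alpha_i=\alpha_j$, then $\net(h)=0$ for all $h$, $\Delta$, $\rho_{i,j}$ and $\eta_{i,j}$.
\item Let $\eta_{i,j}=0$ and $\alpha_i=\alpha_j$, so that the cross-covariance is symmetric. If $\rho_{i,j}\ne0$ and $H_i>H_j$, then $\net(\infty)\neq0$ for all $\Delta$ outside a discrete subset of $(0,\infty)$. For large $\Delta$ the rougher market is the net transmitter.
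\end{enumerate}
\end{prop}

The proof is in Appendix~\ref{app:sampled}. By part I and the delta method, an asymptotically normal estimator of the parameters yields one of the net spillover.

\subsection{Slow mean reversion}

As $\alpha\to0$, the increments of the mfOU process become those of the mfBm, up to the factors $\nu_i$. This regime is covered by part III of Theorem~\ref{th:area}.

\begin{prop}\label{pr:slow}
Let $X^1,X^2$ be the increments of $W^{H_i},W^{H_j}$, $i\ne j$, over a regular grid. Then $\net(h)$ converges to the finite limit \eqref{eq:long}. If \eqref{eq:causal} holds, both total spillovers are finite. Otherwise $S_{1\to2}(h)$ and $S_{2\to1}(h)$ are both of exact order $\log h$.
\end{prop}

The proof is in Appendix~\ref{app:sampled}.

\section{Conclusion}\label{sec:concl}

The net spillover between two stationary series is an area enclosed by their coherency curve. An asymmetric cross-covariance moves this curve off the real axis, but the curve need not enclose anything. This is what happens in the rough volatility model with equal marginals, where the curve lies on a vertical line. Conversely, different marginal spectra can open the curve when there is no asymmetry at all.

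The area formula concerns pairs of series and long horizons. At a short horizon the net spillover may have the other sign, and the error bound in Theorem~\ref{th:area} decreases slowly for persistent series. We have treated groups of markets only in the continuously observed mfOU model. The sampled case for groups, and nonparametric inference for the two terms in \eqref{eq:split}, remain to be studied.

\appendix

\section{Proof of the area formula}\label{app:area}

For a bounded function $g$ on the circle, let $M_g$ be the operator on $\ell^2(\mathbb Z)$ with matrix $(g_{t-s})_{t,s}$. These operators commute, and $\|M_g\|=\|g\|_\infty$. Let $P_h$ be the projection on the coordinates $t\le h$, and put $P=P_0$, $R_h=1-P_h$, $C=M_c$. On the range of $P$ define
\[
T_g=PM_gP,\qquad A_h=PC^*P_hCP,\qquad B_h=PCP_hC^*P .
\]
Exchanging the two series replaces $C$ by $C^*$, and hence $A_h$ by $B_h$.

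Let $\ell(x)=-\log(1-x)=\sum_{r\ge1}x^r/r$, and let $\|\cdot\|_1$ be the trace norm. If $0\le A,B\le\kappa^2<1$, the identity
\begin{equation}\label{eq:tele}
B^r-A^r=\sum_{l=0}^{r-1}B^l(B-A)A^{r-1-l}
\end{equation}
shows that, when $B-A$ is of trace class, the series for $\ell(B)-\ell(A)$ converges in trace norm and
\begin{equation}\label{eq:lip}
\|\ell(B)-\ell(A)\|_1\le(1-\kappa^2)^{-1}\|B-A\|_1 .
\end{equation}
We also use the Douglas formula
\begin{equation}\label{eq:douglas}
\sum_k|k||g_k|^2=\frac1{4\pi^2}\iint\frac{|g(\lambda)-g(\mu)|^2}{|e^{\ii\lambda}-e^{\ii\mu}|^2}\,d\lambda\,d\mu .
\end{equation}
It shows that $\mathsf H^{1/2}\cap L^\infty$ is an algebra. It also shows that the $\mathsf H^{1/2}$ seminorm of $|c|^{2r-2}c$ is at most $(2r-1)\kappa^{2r-2}$ times that of $c$. Hence, for $c\in\mathsf H^{1/2}$ and $\kappa<1$, the series defining $d$ converges in $\mathsf H^{1/2}$ and the series defining $\mathcal A(c)$ converges absolutely. If moreover $c$ is absolutely continuous, then $d$ is continuous. Parseval's identity with Fej\'er summation then gives $2\mathcal A(c)=\frac1{2\pi\ii}\int\overline d\,c'$, and taking the real part gives \eqref{eq:area}.

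\begin{lemma}\label{le:trace}
For integers $k<h$, let $S(k,h)=\MI(X^1_{\le0};X^2_{k+1},\dots,X^2_h\mid X^2_{\le k})$.
\begin{enumerate}[label=(\alph*)]
\item If $\kappa<1$, then $2S(k,h)=\tr[\ell(A_h)-\ell(A_k)]$. This number lies between $\sigma$ and $\sigma/(1-\kappa^2)$, where $\sigma=\sum_{s\le0,\,k<t\le h}c_{t-s}^2$.
\item For any $c$, the value of $S(k,h)$ for the coherency $tc$ increases to its value for $c$ as $t\uparrow1$.
\end{enumerate}
\end{lemma}

\noindent\emph{Proof.} We may replace each $X^i$ by $\varepsilon^i$, which has the same past at every date. For real $x\in\ell^2$ write $\varepsilon^i(x)=\sum_tx_t\varepsilon^i_t$, so that $\E[\varepsilon^2(y)\varepsilon^1(x)]=\langle y,Cx\rangle$. Let $\Pi=P_h-P_k$, $x=Px$ and $y=\Pi y$. The residual of $\varepsilon^1(x)$ after projection on $\varepsilon^2_{\le k}$ is $\varepsilon^1(x)-\varepsilon^2(P_kCx)$. It has variance $\langle x,(1-A_k)x\rangle$ and covariance $\langle y,Cx\rangle$ with $\varepsilon^2(y)$. As $\varepsilon^2(y)$ is independent of $\varepsilon^2_{\le k}$, its projection on $(\varepsilon^1_{\le0},\varepsilon^2_{\le k})$ has variance
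\begin{equation}\label{eq:K}
\langle y,Ky\rangle=\sup_{x=Px}\big\{2\langle y,Cx\rangle-\|x\|^2+\langle x,A_kx\rangle\big\}.
\end{equation}
This defines a finite matrix $0\le K\le1$, and $2S(k,h)=-\log\det(1-K)$.

(a) If $\kappa<1$, then $K=\Pi CP(1-A_k)^{-1}PC^*\Pi$. The operator $E=A_h-A_k=PC^*\Pi CP$ is nonnegative, of finite rank, and has trace $\sigma$. Moreover $\det(1-K)=\det(1-(1-A_k)^{-1}E)$. For $z\in[0,1]$, the two functions
\[
-\log\det\big(1-z(1-A_k)^{-1}E\big),\qquad \tr[\ell(A_k+zE)-\ell(A_k)]
\]
vanish at $0$ and have the same derivative $\tr[(1-A_k-zE)^{-1}E]$. This derivative lies between $\sigma$ and $\sigma/(1-\kappa^2)$. Integrating proves (a).

(b) Replace $c$ by $tc$ and $x$ by $x/t$ in \eqref{eq:K}. The expression in braces becomes $2\langle y,Cx\rangle-t^{-2}\|x\|^2+\langle x,A_kx\rangle$, which increases with $t$. Exchanging the suprema in $t$ and $x$ shows that the matrices $K$ increase to the one for $t=1$. The function $-\log\det(1-K)$ is increasing and continuous with values in $[0,\infty]$, so (b) follows. \qed

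\begin{lemma}\label{le:HH}
If $\kappa<1$ and $c\in\mathsf H^{1/2}$, then $\tr[\ell(B_0)-\ell(A_0)]=2\mathcal A(c)$.
\end{lemma}

\noindent\emph{Proof.} This is the Helton--Howe computation. Let $f,g\in\mathsf H^{1/2}\cap L^\infty$. Then $T_{fg}-T_fT_g=(PM_fR_0)(R_0M_gP)$ is a product of two Hilbert--Schmidt operators, so it is of trace class. Therefore
\[
\tr[T_f,T_g]=\sum_{s\le0<t}\big(g_{s-t}f_{t-s}-f_{s-t}g_{t-s}\big)=\sum_kk\,f_k\,g_{-k}.
\]
We have $A_0=T_c^*T_c$ and $B_0=T_cT_c^*$, so $B_0^r-A_0^r=[T_c,A_0^{r-1}T_c^*]$. The operator $A_0^{r-1}T_c^*$ differs from $T_g$, with $g=|c|^{2r-2}\overline c$, by an operator of trace class. The commutator of a bounded operator with one of trace class has trace zero. Since $|c|^{2r-2}c$ has real Fourier coefficients, we get
\[
\tr(B_0^r-A_0^r)=\sum_kk\,c_k\,\big(|c|^{2r-2}c\big)_k .
\]
Divide by $r$ and sum over $r$. \qed

\medskip\noindent
\emph{Proof of Theorem~\ref{th:area} - (I):} Lemma~\ref{le:trace}(a) with $k=0$ gives \eqref{eq:bounds}, and so the criterion for finiteness. Now let $c\in\mathsf H^{1/2}$. Because the series are scalar, $C^*C=CC^*$. Substituting $P_h=1-R_h$, we obtain
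\begin{equation}\label{eq:key}
A_h-B_h=PCR_hC^*P-PC^*R_hCP .
\end{equation}
For $h\ge0$ the two operators on the right are nonnegative, and their traces add up to $\sum_{|k|>h}(|k|-h)c_k^2$. Thus $A_h-B_h$ is of trace class, and Lemma~\ref{le:trace}(a) gives
\begin{equation}\label{eq:rearr}
\begin{aligned}
2\net(h)&=\tr[\ell(A_h)-\ell(A_0)]-\tr[\ell(B_h)-\ell(B_0)]\\
&=\tr[\ell(B_0)-\ell(A_0)]+\tr[\ell(A_h)-\ell(B_h)] .
\end{aligned}
\end{equation}
In the last line, the first term is $2\mathcal A(c)$ by Lemma~\ref{le:HH}. By \eqref{eq:lip}, the second is at most $(1-\kappa^2)^{-1}\sum_{|k|>h}(|k|-h)c_k^2$ in absolute value, and this tends to zero. \qed

\medskip\noindent
\emph{Proof of Theorem~\ref{th:area} - (II):} By Lemma~\ref{le:trace}(b) and an exchange of the suprema in $t$ and $h$, each total spillover for $tc$ increases to the one for $c$ as $t\uparrow1$. They are thus finite for $t<1$. Part I gives $c\in\mathsf H^{1/2}$ and shows that their difference is $\mathcal A(tc)$. Let $t\uparrow1$. The last assertion follows by dominated convergence, since the integrand in \eqref{eq:area} for $tc$ is bounded by a constant times $(1+L)|c'|$. \qed

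\medskip\noindent
\emph{Proof of Theorem~\ref{th:area} - (III):} Put $U=M_u$ and $V=M_v$. Then \eqref{eq:key} reads
\begin{equation}\label{eq:UV}
A_h-B_h=2\ii\,P\,(VR_hU-UR_hV)\,P .
\end{equation}
By Peller's theorem, a Hankel operator with symbol in $B^1_{1,1}$ is of trace class \citep[Chapter 6]{Peller}. So $R_0UP$ is of trace class, and $R_hUP=R_h(R_0UP)$ tends to zero in trace norm as $h\to\infty$. The same holds for the adjoints. Hence \eqref{eq:rearr} is still valid, and by \eqref{eq:lip},
\[
\lim_{h\to\infty}\net(h)=\Lambda(c):=\tfrac12\tr[\ell(B_0)-\ell(A_0)] .
\]
It remains to evaluate $\Lambda(c)$. On the open unit disk define
\[
\Phi(x,y)=\int_0^y\frac{dz}{1-x^2-z^2}=\frac1{\sqrt{1-x^2}}\artanh\frac y{\sqrt{1-x^2}} .
\]
The smooth one-forms
\[
\frac{\ell(x^2+y^2)}{4\pi(x^2+y^2)}\,(x\,dy-y\,dx)\qquad\text{and}\qquad-\frac{\Phi(x,y)}{2\pi}\,dx
\]
have the same differential, $dx\wedge dy/(2\pi(1-x^2-y^2))$. They therefore have the same integral along closed curves. Let $c^{(n)}=u^{(n)}+\ii v^{(n)}$ be the Fej\'er means of $c$, which satisfy $\|c^{(n)}\|_\infty\le\kappa$. By Lemma~\ref{le:HH} and \eqref{eq:area},
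\[
\Lambda(c^{(n)})=-\frac1{2\pi}\int_0^{2\pi}\Phi(u^{(n)},v^{(n)})\,(u^{(n)})'\,d\lambda .
\]
The right side converges to \eqref{eq:long}, because $c^{(n)}\to c$ almost everywhere, $\Phi$ is bounded on the disk of radius $\kappa$, and $(u^{(n)})'\to u'$ in $L^1$.

On the left side, the self-adjoint operators $V^{(n)},A_0^{(n)},B_0^{(n)}$ converge strongly to $V,A_0,B_0$. The operator $R_0U^{(n)}P$ is the average, against the Fej\'er kernel in $x$, of the conjugates of $R_0UP$ by the unitary operators $\mathrm{diag}(e^{\ii tx})_{t\in\mathbb Z}$. These conjugates depend continuously on $x$ in trace norm, so $R_0U^{(n)}P\to R_0UP$ in trace norm. By \eqref{eq:UV}, $B_0^{(n)}-A_0^{(n)}\to B_0-A_0$ in trace norm. Each term of \eqref{eq:tele} then converges in trace norm and is bounded by a constant times $\kappa^{2r-2}$. Summing over $r$ gives $\Lambda(c^{(n)})\to\Lambda(c)$. \qed

\medskip\noindent
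\emph{Proof of Proposition~\ref{pr:split}:} We may assume $p<2$. The space $W^{1,p}$ is an algebra, stable under composition with smooth functions. It is stable under harmonic conjugation by the theorem of M.~Riesz, and contained in $\mathsf H^{1/2}$ by the Hausdorff--Young and H\"older inequalities. Put $q=f_{2,1}/\sqrt{f_{1,1}f_{2,2}}$. Since $a_i$ is the outer function with $|a_i|^2=f_{i,i}$, we have
\[
c=q\,e^{\ii\chi},\qquad\chi=\arg a_1-\arg a_2=\sum_{k\ge1}g_k\sin k\lambda .
\]
The functions $q,g,\chi,c,L$ are in $W^{1,p}$, and $\kappa<1$ by compactness. So part I applies. We have $d\arg c=d\arg f_{2,1}+\chi'd\lambda$ where $c\neq0$, and $\frac1{4\pi}\int L\chi'=\frac12\sum_{k\ge1}kL_kg_k$. As $L$ and $g$ are real and even, polarizing \eqref{eq:douglas} gives the double integral. \qed

\section{Additivity over frequency bands}\label{app:unique}

\emph{Proof of \eqref{eq:lags}:} Let $e_k=S(k-1,k)$, in the notation of Lemma~\ref{le:trace}. The chain rule and stationarity give $e_k=e_{k+1}+m_k$. By Lemma~\ref{le:trace}(a), $2(1-\kappa^2)e_k\le\sum_{l\ge k}c_l^2\to0$ as $k\to\infty$. So $e_k=\sum_{l\ge k}m_l$, and $S_{1\to2}(h)=e_1+\dots+e_h$ has the stated form. The other direction is symmetric. \qed

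\medskip\noindent
\emph{Proof of Theorem~\ref{th:unique}:} Let $c\in\mathcal C$. Expand $2e_k=\sum_rr^{-1}\tr(A_k^r-A_{k-1}^r)$ in matrix entries. The $r$-th trace is a sum over $s,t\in\mathbb Z^r$ with $\max s\le0$ and $\max t=k$. After a translation, the corresponding sum for $e_{k+1}$ runs over $\max s\le-1$ and $\max t=k$. Hence
\begin{equation}\label{eq:walks}
m_k=\sum_{r\ge1}\frac1{2r}\sum_{\substack{s,t\in\mathbb Z^r\\ \max s=0,\ \max t=k}}\ \prod_{l=1}^rc_{t_l-s_l}\,c_{t_l-s_{l+1}},\qquad s_{r+1}=s_1 .
\end{equation}
In each term, $|k|$ is at most the sum of the absolute values of the $2r$ lags. Since $c_k$ decays rapidly and $\sum|c_k|<1$, the expansion of $\sum_kw_km_k$ converges absolutely.

For $w_k=1$ it gives $\sum_r\frac1{4\pi r}\int|c|^{2r}=\frac1{4\pi}\int L$. For $w_k=k$, \eqref{eq:lags} and Theorem~\ref{th:area} give \eqref{eq:area}. This proves the formula, and additivity, for affine weights.

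Conversely, let $\mathcal W$ be additive. For a smooth $c$ with real coefficients and small real $z$, \eqref{eq:walks} gives a convergent series $\mathcal W(zc)=\sum_rz^{2r}\mathcal W_r(c)/(2r)$. So each $\mathcal W_r$ is additive on smooth functions with real coefficients and disjoint supports.

\smallskip\noindent
\emph{Step 1: $w$ is a polynomial.} We have $\mathcal W_1(c)=\sum_kw_kc_k^2$. Thus $\sum_kw_kc_kb_k=0$ when $c$ and $b$ have disjoint supports. Splitting the coefficients into real and imaginary parts extends this to all complex smooth $c,b$ whose supports remain disjoint after symmetrization under $\lambda\mapsto-\lambda$. Any $x\neq0$ on the circle can be written as $\lambda_1+\lambda_2$ with $\lambda_1\ne\pm\lambda_2$. Take $c$ supported near $\lambda_1$ and let $b$ tend to the point mass at $\lambda_2$. We find that the distribution $\sum_kw_ke^{-\ii k\lambda}$ vanishes near $x$. It is therefore supported at $0$, which means that $w_k$ is a polynomial in $k$.

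\smallskip\noindent
\emph{Step 2: reduction to $w_k=k^2$.} Multiplying $c$ by $e^{\pm\ii\lambda}$ shifts the sequence $(m_k)$ by one place and preserves supports. So the additive weights form a vector space invariant under shifts. It contains the affine weights. If it contained a polynomial of degree at least two, taking differences would show that it contains $k^2$. It suffices to prove that $\mathcal W_2$ is not additive for $w_k=k^2$.

\smallskip\noindent
\emph{Step 3: the quartic term.} For $r=2$ put
\[
k_1=t_1-s_1,\quad k_2=t_1-s_2,\quad k_3=t_2-s_2,\quad k_4=t_2-s_1 .
\]
The pairs $(s,t)$ with $\max s=0$ correspond bijectively to the solutions of $k_1+k_3=k_2+k_4$, and
\[
\max t-\max s=\frac{k_1+k_2+k_3+k_4}4+\frac{|k_1-k_4|-|k_1-k_2|}2 .
\]
Square this and sum against $c_{k_1}c_{k_2}c_{k_3}c_{k_4}$. The cross term of the two fractions sums to zero, by the exchange of $k_2$ and $k_4$. Each monomial in the $k_l$ gives the integral of a product of derivatives of $c,\overline c,c,\overline c$, which is additive. What is left is $-\frac12\mathcal R(c)$, where
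\[
\mathcal R(c)=\sum_{k_1+k_3=k_2+k_4}|k_1-k_2|\,|k_1-k_4|\;c_{k_1}c_{k_2}c_{k_3}c_{k_4}.
\]
Take nonzero $c,b$ with disjoint supports, and let $n\to\infty$ in
\[
\mathcal R(c+e^{\ii n\lambda}b)-\mathcal R(c)-\mathcal R(e^{\ii n\lambda}b).
\]
This is a sum of mixed terms, in which some positions carry $b_{k_l-n}$ and the others carry $c_{k_l}$. Suppose that the numbers of factors $b$ at odd and at even positions differ. Then the constraint forces one of the four Fourier indices to be at least $n/4$ in absolute value, and the term tends to zero by rapid decay. There remain four terms, with one factor $b$ at an odd position and one at an even position. Consider the positions 3 and 4, and write $k_3=n+l_3$, $k_4=n+l_4$. Then $k_1-k_2=l_4-l_3$ and $|k_1-k_4|=n+O(|k_1|+|l_4|)$. This term is therefore
\[
n\sum_k|k|\,\big(|c|^2\big)_k\big(|b|^2\big)_k+O(1),
\]
and the other three have the same form. By \eqref{eq:douglas} and disjointness of the supports,
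\[
\sum_k|k|\,\big(|c|^2\big)_k\big(|b|^2\big)_k
=-\frac1{2\pi^2}\iint\frac{|c(\lambda)|^2|b(\mu)|^2}{|e^{\ii\lambda}-e^{\ii\mu}|^2}\,d\lambda\,d\mu<0 .
\]
So $\mathcal R$ is not additive, and neither is $\mathcal W_2$. \qed

\section{Spillovers under continuous observation}\label{app:cont}

We use the chain rule for mutual information and its continuity along increasing $\sigma$-fields \citep{Pinsker}. We also use the Gaussian formula of \citet{GY}: if the projection of a white noise on a Gaussian space has covariance operator $K$, their mutual information is $-\frac12\log\det(1-K)$.

\medskip\noindent
\emph{Proof of Theorem~\ref{th:cont}:} Discard the components outside $I\cup J$, so that $G=G_{I\cup J}$.

\smallskip\noindent
\emph{Step 1: innovations.} The function
\[
o_i(x)=\nu_i\sqrt{Q_{i,i}}\;\frac{(-\ii x)^{1/2-H_i}}{\alpha_i-\ii x}
\]
is outer in the Hardy space of the upper half-plane, and $|o_i|^2=F_{i,i}$. So $Y^i$ is a causal moving average, with transfer function $o_i$, of a white noise $Z^i$ that has the same past as $Y^i$ at every time \citep{Rozanov}. The cross-spectral density of $Z$ is $F_{i,j}/(o_i\overline{o_j})$. By \eqref{eq:F} and \eqref{eq:G}, it equals $G$ for $x>0$ and $\overline G$ for $x<0$. The covariance operator of $Z$ is thus
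\[
\mathcal G=G\otimes E+\overline G\otimes(1-E),
\]
where $E$ is the Fourier multiplier $\mathbf 1_{\{x>0\}}$. Its inverse is obtained by inverting $G$ and $\overline G$.

\smallskip\noindent
\emph{Step 2: logarithmic time.} Let $\mathcal P$ and $\mathcal P_J$ be the $\sigma$-fields generated by $Z$ and $Z^J$ on $(-\infty,0]$. By the Schur complement formula, the conditional covariance of $Z$ on $(0,\infty)$ given $\mathcal P$ is the inverse of the compression of $\mathcal G^{-1}$ to $L^2(0,\infty)$.

We have $E=(1-\ii\mathcal H)/2$, where $\mathcal H$ is the Hilbert transform, with kernel $1/(\pi(t-s))$. The isometry $\varphi\mapsto e^{y/2}\varphi(e^y)$ from $L^2(0,\infty)$ onto $L^2(\mathbb R)$ turns this kernel into convolution with $1/(2\pi\sinh(y/2))$, whose Fourier transform is $\ii\tanh\pi\omega$. So the compression of $E$ becomes the Fourier multiplier $p(\omega)=(1+\tanh\pi\omega)/2$. For positive definite $A$ set
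\[
N_A(\omega)=p(\omega)A^{-1}+(1-p(\omega))\overline A^{\,-1}.
\]
Let $\widetilde Z=Z^J-\E[Z^J\mid\mathcal P_J]$ on $(0,\infty)$. In logarithmic time, $\widetilde Z$ and $\widetilde Z-\E[\widetilde Z\mid\mathcal P]$ are stationary generalized processes, with respective spectral densities
\[
\Sigma_0=N_{G_J}^{-1},\qquad\Sigma_1=\big(N_G^{-1}\big)_J .
\]
Both are bounded and have bounded inverses. They are smooth functions of $p\in[0,1]$ and agree at $p=0$ and $p=1$, so $\Sigma_0-\Sigma_1$ decays exponentially in $|\omega|$.

The process $\widetilde Z$ is independent of $\mathcal P_J$. Together with $\mathcal P_J$, its restriction to $(0,t]$ generates $Y^J_{\le t}$. The chain rule therefore gives
\begin{equation}\label{eq:chain}
S_{I\to J}(\delta,h)=\MI\big(\mathcal P;\widetilde Z_{(\delta,h]}\mid\widetilde Z_{(0,\delta]}\big).
\end{equation}

\smallskip\noindent
\emph{Step 3: the information rate.} A matrix spectral density that is bounded and has a bounded inverse factors as $\Sigma_0=OO^*$, where $O$ and $O^{-1}$ are bounded causal transfer functions \citep{Rozanov}. Applying $O^{-1}$ to $\widetilde Z$ in logarithmic time gives a standard vector white noise $\zeta$ with the same filtration. The projection of $\zeta$ on $\mathcal P$ has spectral density $K=1-O^{-1}\Sigma_1(O^*)^{-1}$. This is nonnegative and integrable, and $\|K\|_\infty<1$.

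Let $K_a$ be the compression of the multiplier $K$ to an interval of length $a$. It is nonnegative, with trace $\frac a{2\pi}\int\tr K$. The information between $\mathcal P$ and $\zeta$ on this interval is $\phi(a)=\frac12\sum_r\tr(K_a^r)/r$. For a convolution operator with square integrable kernel $k$, the block between the interval and its complement has squared Hilbert--Schmidt norm $\int\min(|y|,a)|k(y)|^2dy=o(a)$. Applying this to the powers of $K$, we get by induction $\tr(K_a^r)=\frac a{2\pi}\int\tr K^r+o(a)$. Since $\tr(K_a^r)\le\|K\|_\infty^{r-1}\tr K_a$, we may sum over $r$ and obtain the Szeg\H o--Kac limit
\begin{equation}\label{eq:rate}
\lim_{a\to\infty}\frac{\phi(a)}a=\tau:=\frac1{4\pi}\int_{\mathbb R}\log\frac{\det\Sigma_0(\omega)}{\det\Sigma_1(\omega)}\,d\omega .
\end{equation}
Let $y=\log\delta$ and $b=\log(h/\delta)$. Since $\zeta$ is white,
\[
\phi(a+b)-\phi(a)=\MI\big(\mathcal P,\zeta_{(y-a,y]};\,\zeta_{(y,y+b]}\big).
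\]
As $a\to\infty$ this increases to $\MI(\mathcal P,\zeta_{\le y};\zeta_{(y,y+b]})=\MI(\mathcal P;\zeta_{(y,y+b]}\mid\zeta_{\le y})$, which is \eqref{eq:chain}. By \eqref{eq:rate} the limit must be $\tau b$.

\smallskip\noindent
\emph{Step 4: the integral.} Let $r_A=\log\det(AN_A)$. We have $\det\Sigma_1=\det(N_G)_I/\det N_G$ by Jacobi's identity, $(N_G)_I=N_{G_{I|J}}$, and $\det G=\det G_J\det G_{I|J}$. Hence
\[
\log\frac{\det\Sigma_0}{\det\Sigma_1}=r_G-r_{G_J}-r_{G_{I|J}} .
\]
Write the eigenvalues of $A\overline A^{\,-1}$ as $e^{2\pi\theta_l}$. The conjugate of this matrix is its inverse, so the multiset of the $\theta_l$ is symmetric about zero. Therefore
\[
r_A(\omega)=\sum_l\log\big(p+(1-p)e^{2\pi\theta_l}\big)
=\frac12\sum_l\log\frac{\cosh\pi(\omega-\theta_l)\,\cosh\pi(\omega+\theta_l)}{\cosh^2\pi\omega}.
\]
The integral over $\omega$ of the last logarithm is an even function of $\theta_l$ and vanishes at zero. Its second derivative is $2\pi^2\int\cosh^{-2}(\pi\omega)\,d\omega=4\pi$, so it equals $2\pi\theta_l^2$. Thus $\int r_A=\pi\sum_l\theta_l^2=D(A)/(4\pi)$, and \eqref{eq:rate} gives the formula for $\tau_{I\to J}$.

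For two single markets, $G_J$ and $G_{I|J}$ are positive numbers, so $\tau=D(G)/(16\pi^2)$ in both directions. If $G_{i,j}=x+\ii y$, then
\[
\det(G-\mu\overline G)=(1-x^2)(1-\mu)^2-y^2(1+\mu)^2 .
\]
The roots satisfy $\log\mu=\pm2\artanh(y/\sqrt{1-x^2})$, which gives \eqref{eq:pair}. \qed

\section{Spillovers under discrete observation}\label{app:sampled}

We relabel the two markets so that $i=1$ and $j=2$. Spillovers do not change when a component is rescaled.

\medskip\noindent
\emph{Proof of Proposition~\ref{pr:sampled} - (I):} The expression for $f$ is the aliasing formula. By \eqref{eq:F}, up to rescaling we may take $\Delta=1$ and replace $\alpha$ by $\alpha\Delta$. Choose $1<p<1/(2\max(H_1,H_2))$. Each entry of $F$ is continuous at zero and locally in $W^{1,p}$. Its norm on $[2\pi n,2\pi(n+1)]$ is $O(|n|^{-1-2\min(H_1,H_2)})$, so $f\in W^{1,p}$. The matrix $F(x)$ is positive definite for $x\ne0$, hence so is $f(\lambda)$ for every $\lambda$. Proposition~\ref{pr:split} applies.

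The same bounds, with a slightly smaller decay exponent, hold uniformly on a complex neighborhood of the parameters. There the expressions for $F(x)$ on each half-line are holomorphic. So $f$ is an analytic function of the parameters with values in the Banach algebra $W^{1,p}$. By the holomorphic functional calculus, the same is true of $g$, of $q=f_{2,1}/\sqrt{f_{1,1}f_{2,2}}$, of $\overline q=f_{1,2}/\sqrt{f_{1,1}f_{2,2}}$, of $L=\ell(q\overline q)$ and of $L/(q\overline q)$. Both terms of \eqref{eq:split} are bounded multilinear forms in these functions. \qed

\medskip\noindent
\emph{Proof of Proposition~\ref{pr:sampled} - (II):} Take $\nu_1=\nu_2$. Then $a_1=a_2$ and $c=f_{2,1}/f_{1,1}$. By \eqref{eq:F}, $\re F_{2,1}=\rho_{1,2}F_{1,1}$, so $u=\re c$ is the constant $\rho_{1,2}$. As $R_hP=0$ for $h\ge0$, \eqref{eq:UV} gives $A_h=B_h$ for all $h\ge0$. Lemma~\ref{le:trace}(a) then gives $S_{1\to2}(h)=S_{2\to1}(h)$. \qed

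\medskip\noindent
\emph{Proof of Proposition~\ref{pr:sampled} - (III):} Normalize both variances to one. By \eqref{eq:F}, each $F_{i,j}$ is a real multiple of the spectral density of a univariate fractional Ornstein--Uhlenbeck process with Hurst exponent $H_{i,j}/2$. Thus
\[
f_{1,1}=1+e^{1,1},\qquad f_{2,2}=1+e^{2,2},\qquad f_{2,1}=r\,(1+e^{1,2}).
\]
Here $r$ is the contemporaneous correlation, which does not depend on $\Delta$ and satisfies $0<|r|<1$. Also $e^{i,j}_0=0$, and for $k\ne0$, $e^{i,j}_k$ is the autocorrelation of that univariate process at lag $k\Delta$. By \citet[Theorem 2.3]{CKM}, this autocorrelation at lag $x\to\infty$ is asymptotic to a nonzero constant times $x^{H_{i,j}-2}$.

Consider the Banach algebra norm $\|e\|=\sum_k|e_k|+(\sum_k|k||e_k|^2)^{1/2}$, and let $\Delta\to\infty$. Since $H_{i,j}<1$, both parts of $\|e^{i,j}\|$ are of exact order $\Delta^{H_{i,j}-2}$. With $e=e^{1,1}$, the norms of $e^{1,2}$ and $e^{2,2}$ are thus $o(\|e\|)$. Expanding in the algebra gives
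\[
g=e+o(\|e\|),\qquad L=\ell(r^2)-\frac{r^2}{1-r^2}\,e+o(\|e\|).
\]
The first term of \eqref{eq:split} vanishes because $f_{2,1}$ is real. Hence
\[
\net(\infty)=-\frac{r^2}{2(1-r^2)}\,(1+o(1))\sum_{k\ge1}k\,e_k^2 ,
\]
which is negative for large $\Delta$. By part I it is analytic in $\Delta$, so its zeros are isolated. \qed

\medskip\noindent
\emph{Proof of Proposition~\ref{pr:slow}:} By self-similarity we may take the grid $\mathbb Z$. For $0<\lambda<2\pi$, aliasing gives $f_{i,j}=|1-e^{\ii\lambda}|^{1-H_{i,j}}\varphi_{i,j}$, where
\[
\varphi_{i,j}(\lambda)=|1-e^{\ii\lambda}|^{1+H_{i,j}}
\sum_{n\ge0}\bigg(\frac{Q_{i,j}}{(\lambda+2\pi n)^{1+H_{i,j}}}+\frac{\overline{Q_{i,j}}}{(2\pi-\lambda+2\pi n)^{1+H_{i,j}}}\bigg).
\]
The Cauchy--Schwarz inequality gives $\kappa\le|G_{1,2}|<1$. For some $\beta\in(0,1)$, each $\varphi_{i,j}$ is in $C^{1,\beta}[0,2\pi]$, with $\varphi_{i,j}(0+)=Q_{i,j}$. The functions $\varphi_{i,i}$ are positive and of class $C^{1,\beta}$ on the whole circle. By Privalov's theorem, their outer factors $b_i$ are of class $C^{1,\beta}$ and do not vanish, and $b_i=\sqrt{Q_{i,i}}$ at $\lambda=0$. We have $a_i=(1-e^{\ii\lambda})^{1/2-H_i}b_i$ and $\arg(1-e^{\ii\lambda})=(\lambda-\pi)/2$. Therefore
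\[
c(\lambda)=e^{-\ii(H_1-H_2)(\lambda-\pi)/2}\,\frac{\varphi_{2,1}(\lambda)}{b_2(\lambda)\overline{b_1(\lambda)}}
\]
is in $C^{1,\beta}[0,2\pi]$, with $c(0+)=G_{2,1}$ and $c(2\pi-)=\overline{G_{2,1}}$.

It follows that $u=\re c$ is Lipschitz on the circle. Its second difference with step $t$ is $O(t)$ within distance $t$ of zero and $O(t^{1+\beta})$ elsewhere. So $u\in B^1_{1,1}$, and part III of Theorem~\ref{th:area} applies. Finally, integration by parts gives
\[
c_k=\frac{\im G_{2,1}}{\pi k}+O(|k|^{-1-\beta}).
\]
The remaining claims follow from \eqref{eq:bounds}, applied in both directions. \qed

\end{document}
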